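\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\En}{\mathsf{H}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\tr}{tr}

\title{The Memory Cost of Uncertain Models in Non-Bayesian Social Learning over Time-Varying Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much agents must remember to carry out non-Bayesian social learning with uncertain models. The rule of Uribe, Hare, Kaplan and Jadbabaie reaches its limiting log-belief by having every agent store the histogram of all its signals. Suppose instead that the network has $b$ bits of writable memory, that signals are independent, and that each signal probability lies in a known interval of relative half-width at most $1/2$. We prove that, after a burn-in, the worst-case mean squared error of every rule, even a centralized one, is at least of order $1+b^*/b$ times the error attainable with unlimited memory. The threshold $b^*$ is an explicit function of the evidence and the intervals. The constants are universal, however many scales the probabilities span. A push-sum rule that forgets low-order digits first matches the bound over time-varying directed graphs. It needs a polynomial burn-in, time for the network to mix, and an overhead per agent that is polylogarithmic in the horizon and logarithmic in the imbalance of the network.
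\end{abstract}

\section{Introduction}

A main attraction of non-Bayesian social learning is that agents need not remember their past. They combine the current beliefs of their neighbors with the likelihood of one new signal, and then discard that signal~\cite{jad12,mol18,rah17}. This works because the likelihoods are assumed to be known exactly.

Uribe, Hare, Kaplan and Jadbabaie~\cite{uri19} removed that assumption; see also~\cite{har20,har21}. In their model, agent $i$ knows a hypothesis only through a vector $z^i$ of training counts, called the evidence. They show that over a time-varying directed network of $m$ agents, every log-belief in the hypothesis converges to $L(p)=\frac1m\sum_{i}L^i(p)$, where
\begin{equation}\label{eq:limit}
L^i(p)=\log\frac{\text{Dirichlet}(p^i;z^i+\mathbf 1)}{\text{Dirichlet}(p^i;\mathbf 1)}
\end{equation}
and $p^i$ is the unknown distribution of the signals of agent $i$. To obtain this limit they give up forgetting: each agent keeps the histogram of everything it has seen. With $M$ symbols and a long horizon $k$, this takes on the order of $M\log k$ bits per agent. We determine how much of this memory can be removed, and at what cost in accuracy.

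The dice example of~\cite{uri19} shows the difficulty. Let the unlabeled die have thousands of faces, and let the observer have one small notepad. The limit~\eqref{eq:limit} is a weighted sum of the logarithms of the face probabilities. The right score for a roll therefore depends on how often that face came up before. The observer could follow a few faces at a time and waste the other rolls. A hash or a sketch might conceivably extract something from every roll, or let frequent and rare faces share the same bits. We show that such devices gain at most a constant factor.

Hypothesis testing with finite memory is classical~\cite{hel70} and has been studied for sequences of agents~\cite{dra13}, with known likelihoods. The closest results with unknown distributions concern a single stream. Diakonikolas et al.~\cite{dia19} showed that testing uniformity at distance $\epsilon$ with $b$ bits takes $\Omega(M/(b\epsilon^2))$ samples, with a sharper bound in a restricted range. Entropy can be estimated to accuracy $\epsilon$ with logarithmic memory from $O(M\epsilon^{-2}\log^4(1/\epsilon))$ samples~\cite{ach19,ali22}. At fixed small accuracy and logarithmic memory, the optimum was recently shown to be $\Theta(M/\log\log M)$~\cite{opt26}. These are worst-case bounds in terms of the alphabet size. They do not say what a given body of evidence costs, and agents with uneven evidence observe symbols at very different rates. Restricting a lower bound to symbols of comparable probability can lose the square of the number of dyadic scales present.

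We make two contributions. The first is a lower bound for every evidence vector, every admissible family of probability intervals and every memory budget, valid after a burn-in. Its core is an inequality showing that the memory spent on different time scales adds up, with no loss in the number of scales. The second is a surrogate likelihood that attains the bound within the update rule of~\cite{uri19}, after a longer burn-in and above a small memory overhead. To our knowledge, no tradeoff between memory and time that is tight for each instance was known for this problem, even for one agent.

Several ingredients have precedents. Random-sign perturbations are standard~\cite{pan08}, as is the use of Fisher information under bit constraints~\cite{bar20}. Section~\ref{sec:isolated} follows the observation of~\cite{dia19} that $b$ bits predict only about $b$ hidden signs. The estimate for a single block in Section~\ref{sec:scales} is a Fisher information form of the two-party correlation bound of~\cite{had19}. Reductions from random-access streams to communication appear in~\cite{din24}. The binary tree over time is in the spirit of~\cite{pat06}, and our telescoping of conditional informations resembles that of~\cite{bra20}. The algorithm combines a one-step estimator~\cite{vaa98} with a multilevel allocation of samples~\cite{gil08}.

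\noindent\textbf{Notation:} The horizon is $k$, other times are $t$, and agents appear as superscripts. Logarithms are natural. For a random variable, $\|X\|^2=\E X^2$. Vector norms are $|\cdot|_1$ and $|\cdot|_2$, and a prime denotes transposition. Entropy and mutual information are $\En$ and $\MI$, and $\ind$ is an indicator. The letters $c$ and $C$ denote positive universal constants that may change between occurrences, and $\asymp$ is equality up to such constants.

\section{Problem Formulation, Algorithm, and Results}\label{sec:pf}

At each time $t\ge1$, agent $i\in\{1,\dots,m\}$ observes a symbol $S^i_t\in\{1,\dots,M\}$ with law $p^i$, where $M\ge2$. Signals are independent across times and agents. We index coordinates by pairs $a=(i,l)$ of an agent and a symbol, and identify a signal with its pair. Let $\cA^i$ be the set of pairs of agent $i$, let $\cA$ be the set of all pairs, and let $N=mM$.

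Fix one hypothesis and its evidence $(z_a)_{a\in\cA}$, and put $R^i=\sum_{a\in\cA^i}z_a$. We assume $z\ne0$, since otherwise $L\equiv0$. The evidence is a constant throughout. Explicitly,
\begin{equation}\label{eq:Li}
L^i(p)=\log\frac{(R^i+M-1)!}{(M-1)!\prod_{a\in\cA^i}z_a!}+\sum_{a\in\cA^i}z_a\log p_a .
\end{equation}

Because $L$ is unbounded on the simplex, a worst-case error is finite only if $p$ is restricted. Given probability vectors $q^i$ and half-widths $u_a$, let $\cP$ be the set of tuples $p=(p^1,\dots,p^m)$ of probability vectors with
\[
|p_a-q_a|\le u_a\quad\text{for all }a\in\cA .
\]

\begin{assumption}\label{as:box}
For all $i$ and $a\in\cA^i$, we have $0<u_a\le q_a/2$ and $u_a\le\sum_{a'\in\cA^i\setminus\{a\}}u_{a'}$.
\end{assumption}

The second condition loses no generality. If it fails, lowering $u_a$ to the sum on the right leaves $\cP$ unchanged. Define
\begin{gather*}
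\nu_a=q_a(1-q_a),\qquad w_a=\frac{z_au_a\sqrt{\nu_a}}{q_a^2},\qquad \tau=\max_a\frac{\nu_a}{u_a^2},\\
V=\sum_{i}\sum_{a\in\cA^i}q_a\Big(\frac{z_a}{q_a}-R^i\Big)^2 .
\end{gather*}
Here $V$ is the variance per round of the linearization of $mL$ at $q$. The weight $w_a$ is the uncertainty in the slope $z_a/p_a$ times the standard deviation of the indicator of $a$. Assumption~\ref{as:box} gives $u_a\le\frac12\min\{q_a,1-q_a\}$, and hence
\begin{equation}\label{eq:basic}
u_a\le\nu_a\le 1/4,\qquad 1/\nu_a\le\tau .
\end{equation}
The error rate in our results is
\begin{equation}\label{eq:rate}
\mathcal R(k,b)=\frac1{m^2k}\Big(V+|w|_2^2+\frac{|w|_1^2}{b}\Big).
\end{equation}

A \emph{$b$-bit rule} is a recursion $W_t=T_t(W_{t-1},S^1_t,\dots,S^m_t)$ with a constant $W_0$, in which each $W_t$ takes at most $2^b$ values, together with an output $\hat L$ that is a function of $W_k$. The maps may depend arbitrarily on the time, the horizon, the evidence, the intervals and a random seed independent of the signals. Thus only writable memory carried between rounds is counted. Any distributed rule whose agents hold $b$ bits in total is a $b$-bit rule, over any graph sequence independent of the signals and with messages of any size.

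\subsection{A Rule that Forgets Low-Order Digits First}

Let $d^j_t$ be the out-degree of agent $j$ at time $t$. Set $[A_t]_{ij}=1/(d_t^j+1)$ if $j=i$ or $j$ sends to $i$ at time $t$, and $[A_t]_{ij}=0$ otherwise. In logarithmic form, the update of~\cite{uri19} is
\begin{subequations}\label{eq:push}
\begin{align}
y_{t}&=A_{t-1}y_{t-1}, & y_0&=\mathbf 1,\\
\varphi_{t}&=A_{t-1}\varphi_{t-1}+\mathcal L_{t}, & \varphi_0&=\mathbf 0,
\end{align}
\end{subequations}
with log-beliefs $\log\mu^i_t=\varphi^i_t/y^i_t$. We keep this update and change the surrogate log-likelihoods $\mathcal L^i_t$.

Let $n=\lfloor k/8\rfloor$, $D=\lceil\log_2k\rceil$, $\beta=\min\{N,b/24\}$, and
\begin{gather*}
f_a=\min\Big\{1,\ \beta\Big(\frac{w_a}{|w|_1}+\frac1N\Big)\Big\},\\
n_{a,0}=\lceil f_an/D\rceil,\qquad n_{a,j}=\lceil2^{-j}f_an\rceil\quad(1\le j\le D).
\end{gather*}
Each pair has a start time $s_a\in\{0,\dots,n-1\}$, fixed in advance by Lemma~\ref{lem:schedule}. Put $t_a=s_a+n_{a,0}$. The agent that owns $a$ does the following.
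\begin{enumerate}
\item It counts $a$ during $(s_a,t_a]$. Let $\tilde p_a$ be the empirical frequency, clipped to $[q_a-u_a,q_a+u_a]$.
\item It picks digits $e_{a,j}\in\{\pm1\}$ such that
\[
\gamma_a=\frac1{q_a}+\frac{2u_a}{q_a^2}\sum_{j=1}^D2^{-j}e_{a,j}
\]
is within $2^{1-D}u_a/q_a^2$ of $1/\tilde p_a$. This is possible because $|1/\tilde p_a-1/q_a|\le2u_a/q_a^2$.
\item It erases the count after round $t_a$, and erases digit $j$ after round $t_a+n_{a,j}$.
\end{enumerate}
When agent $i$ observes $a$ at time $t$, it uses
\begin{align}
\mathcal L^i_t={}&\ind\{t=1\}L^i(q)+\ind\{t\le n\}\frac{z_a}{nq_a}\nonumber\\
&+\sum_{a'\in\cA^i:\,t_{a'}=t}z_{a'}\Big(\log\frac{\tilde p_{a'}}{q_{a'}}-\gamma_{a'}\tilde p_{a'}\Big)\nonumber\\
&+\frac{2z_au_a}{q_a^2}\sum_{j=1}^D\frac{2^{-j}e_{a,j}}{n_{a,j}}\,\ind\{t_a<t\le t_a+n_{a,j}\}.\label{eq:surrogate}
\end{align}
No term uses an erased quantity. The registers $y^i_t$ and $\varphi^i_t$ are rounded as described in Section~\ref{sec:upper}.

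\subsection{Main Results}

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:box} hold, and let $b\ge1$ and $k\ge M\tau$. Then every $b$-bit rule satisfies
\[
\sup_{p\in\cP}\E\big(\hat L-L(p)\big)^2\ge c\,\mathcal R(k,b).
\]
\end{theorem}

For the upper bound we use the connectivity condition of~\cite{uri19}.

\begin{assumption}\label{as:graph}
The graph sequence is deterministic, and for some $B\ge1$ the union of the graphs over each window $[tB,(t+1)B)$ is strongly connected.
\end{assumption}

This assumption provides mixing constants $C_0$ and $\lambda<1$ and an imbalance parameter $\delta\in(0,1]$, recalled in Lemma~\ref{lem:mix}.

\begin{theorem}\label{thm:upper}
There is a universal constant $C_1$ with the following property. Let Assumptions~\ref{as:box} and~\ref{as:graph} hold, and suppose that
\begin{gather}
k\ge C_1\tau N^2\log^2(2k),\qquad C_0\lambda^{k/2}\le\delta k^{-5},\label{eq:burn}\\
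b\ge C_1m\big(\log^2k+\log(1/\delta)\big).\label{eq:floor}
\end{gather}
Then the deterministic rule \eqref{eq:push}--\eqref{eq:surrogate} uses at most $b$ bits in total, and every agent $i$ satisfies
\[
\sup_{p\in\cP}\E\big(\log\mu^i_k-L(p)\big)^2\le C\,\mathcal R(k,b).
\]
\end{theorem}

Under \eqref{eq:burn} and \eqref{eq:floor} the two theorems match. Bounded memory then multiplies the minimax error by a factor of order
\begin{equation}\label{eq:bstar}
1+\frac{b^*}{b},\qquad b^*=\frac{|w|_1^2}{V+|w|_2^2}\le mM .
\end{equation}
Beyond the overhead~\eqref{eq:floor}, a constant number of bits per symbol always suffices for the optimal order. Below $b^*$, the error is inversely proportional to the memory. A fusion center that pools all bits and sees all signals gains only a constant factor over the directed network, provided the budget is divided among the agents as above.

\begin{remark}
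For the histogram rule of~\cite{uri19}, the log-likelihood increments are almost surely $O(1/t)$. The estimates in that paper then show that $\log\mu^i_k$ is within $O(1/k)$ of $L$ evaluated at the empirical frequencies. By the delta method, $m\sqrt k$ times its error is asymptotically normal with variance $\sum_i\mathrm{Var}(z_{S^i_1}/p_{S^i_1})$. On $\cP$ this is at most $C(V+|w|_2^2)$, the same order as the first two terms of~\eqref{eq:rate}. Unlike our rule, that rule needs neither the intervals nor the horizon.
\end{remark}

\section{Centralized Estimation with Bounded Memory}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. We hide a random sign $\sigma_a$ in each coordinate of $p$. By concavity, $L$ decreases on average when all coordinates move further in the directions of their signs. To detect that movement, a rule has to correlate new signals with the hidden signs. We first bound how much of this correlation $b$ bits can retain.

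\subsection{The Retained Information}

Let $\sigma$ be uniform on $\{\pm1\}^{\cA}$. At each time $t\in\mathbb Z$, each agent $i$ receives a \emph{mark}, whose law does not depend on $t$. A mark is either blank or has an index $a\in\cA^i$, and index $a$ has probability $\alpha_a\le\nu_a$. A mark with index $a$ is either \emph{open} and displays $\sigma_a$, or \emph{masked} and displays a fresh uniform sign. The marks, the fresh signs and $\sigma$ are mutually independent.

Let $\omega_t$ collect the marks and displayed signs at time $t$. Let $\chi_{t,a}$ indicate that index $a$ occurs at time $t$. Let $\zeta_{t,a}$ be the displayed sign if index $a$ occurs masked at time $t$, and $0$ otherwise.

\begin{proposition}\label{prop:main}
Let $k\ge\max_a1/\nu_a$. Let $W_0$ be constant, and let $W_t=T_t(W_{t-1},\omega_t)$ take at most $2^b$ values for $1\le t\le k$, with deterministic maps $T_t$. If $h_a^2\le1/(16\nu_a)$ for all $a$, then
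\[
G=\sum_{t=1}^k\sum_ah_a\sigma_a\zeta_{t,a}
\]
satisfies $\|\E[G\mid W_k,\sigma]\|^2\le52\,bk$.
\end{proposition}

The variance of $G$ can be of order $Nk$. The proposition then says that a fraction of order at most $b/N$ survives, whatever the rates $\nu_a$ are. Its proof uses two standard consequences of the variational formula for relative entropy.

\begin{lemma}\label{lem:info}
Let the random vector $Y$ and the random variable $U$ take finitely many values.
\begin{enumerate}
\item[(a)] If $\E e^{x'Y}\le e^{|x|_2^2/2}$ for all $x$, then
\[
\E\big|\E[Y\mid U]\big|_2^2\le2\,\MI(Y;U).
\]
\item[(b)] If $Y$ is a vector of independent uniform signs, and $\Gamma$ is a function of $U$ with $0\preceq\Gamma\preceq\mathrm{Id}$, then
\[
\E\,Y'\Gamma Y\le4\,\MI(Y;U)+2\,\E\tr\Gamma .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For each value of $U$ and each function $\psi$, the conditional mean of $\psi(Y)$ is at most $D_{KL}(P_{Y|U}\|P_Y)+\log\E e^{\psi(Y)}$. For (a), take $\psi(Y)=x'Y$ with $x$ the conditional mean of $Y$, and average over $U$.

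For (b), take $\psi(Y)=Y'\Gamma Y/4$. For a fixed $\Gamma$ and an independent standard Gaussian vector $Z$,
\begin{align*}
\E e^{Y'\Gamma Y/4}&=\E e^{Z'\Gamma^{1/2}Y/\sqrt2}\le\E e^{Z'\Gamma Z/4}\\
&=\det(\mathrm{Id}-\Gamma/2)^{-1/2}\le e^{\tr\Gamma/2}.
\end{align*}
Averaging over $U$ gives the claim.
\end{proof}

\subsection{Reduction to Isolated Signs}\label{sec:isolated}

The \emph{level} of $a$ is the integer $j(a)\ge1$ with $\frac14<\nu_a2^{j(a)}\le\frac12$. Let $J$ be the largest level, so that $2^J\le k$. Extend the recursion by $W_t=W_0$ for $t<0$ and $W_t=W_k$ for $t>k$.

Fix a shift $s\in\{0,\dots,2^J-1\}$. Let $\mathcal T$ be the union of the intervals $(t_0,t_0+2^J]$ with $t_0\equiv s\pmod{2^J}$ that meet $[1,k]$. Then $\mathcal T\subseteq(-k,2k]$. For $0\le j\le J$, the \emph{blocks} of level $j$ are the intervals $(t_0,t_0+2^j]\subseteq\mathcal T$ with $t_0\equiv s\pmod{2^j}$. We extend the sum defining $G$ to all $t\in\mathcal T$. This does not change $\E[G\mid W_k,\sigma]$.

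For any interval $I$ of length $2^j$, let $H_I$ be the set of indices of level $j$ that occur exactly once in $I$ and are masked at that occurrence. For $a$ of level $j$, put
\[
Y_{I,a}=\sum_{t\in I}\zeta_{t,a}\prod_{t'\in I\setminus\{t\}}(1-\chi_{t',a}).
\]
This is the displayed sign if $a\in H_I$, and $0$ otherwise. Let $g_a=h_a/(1-\alpha_a)^{2^{j(a)}-1}$. The denominator is at least $1/2$, so
\begin{equation}\label{eq:g}
g_a^2\le\frac1{4\nu_a}\le2^{j(a)},\qquad\alpha_ag_a^2\le\frac14 .
\end{equation}
We compare $G$ with the sum over isolated signs,
\[
\tilde G=\sum_{\text{blocks }I}\ \sum_{a\in H_I}g_a\sigma_aY_{I,a}.
\]

\begin{lemma}\label{lem:isolated}
For every shift, $\|\E[\tilde G-G\mid W_k,\sigma]\|^2\le3bk$.
\end{lemma}

\begin{proof}
Fix $\sigma$, so that the $\omega_t$ are independent. Given $t\in\mathcal T$ and $a$, let $I=(t_0,t_1]$ be the block of level $j(a)$ that contains $t$. Let $O_{t,a}$ indicate that $a$ does not occur strictly between $t_0$ and $t$. Let $P_{t,a}$ be the displayed sign if $a$ occurs exactly once there and is masked, and $0$ otherwise.

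The conditional mean of $Y_{I,a}$ given the inputs up to time $t$ is
\[
(1-\alpha_a)^{t_1-t}\big[P_{t,a}(1-\chi_{t,a})+O_{t,a}\zeta_{t,a}\big].
\]
Set $g_{t,a}=g_a(1-\alpha_a)^{t_1-t}$, and note that $h_a=g_{t,a}\E O_{t,a}$. Taking martingale differences gives $\tilde G-G=\sum_{t\in\mathcal T}\Delta_t$, where
\begin{align*}
\Delta_t=\sum_ag_{t,a}\sigma_a\big[&(O_{t,a}-\E O_{t,a})\zeta_{t,a}\\
&-P_{t,a}(\chi_{t,a}-\alpha_a)\big].
\end{align*}

Both vectors $P_t$ and $O_t-\E O_t$ satisfy the hypothesis of Lemma~\ref{lem:info}(a). For $P_t$, the nonzero entries are independent uniform signs given the marks. For $O_t$ we use negative association~\cite{joa83}. This property holds for multinomial indicators, and it is preserved by independent unions and by nonincreasing functions of disjoint subfamilies. The entries of $O_t$ are therefore negatively associated. If the entries of $x$ have a common sign, the moment generating function is bounded by the product of its marginals, and Hoeffding's lemma gives $\E e^{x'(O_t-\E O_t)}\le e^{|x|_2^2/8}$. For general $x$, splitting into positive and negative parts and applying Cauchy--Schwarz gives the bound $e^{|x|_2^2/4}$.

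Let $\hat P$ and $\hat O$ be the conditional means of these two vectors given $W_{t-1}$. Since $\En(W_{t-1})\le b$, both $\E|\hat P|_2^2$ and $\E|\hat O|_2^2$ are at most $2b$.

The variable $\hat\Delta_t=\E[\Delta_t\mid W_{t-1},\omega_t]$ is obtained from $\Delta_t$ by substituting $\hat P$ and $\hat O$. Given $W_{t-1}$, it is a sum of independent centered contributions, one per agent. Each agent has at most one index at time $t$, and $\E\zeta_{t,a}\chi_{t,a}=0$. Bounding each variance by the uncentered second moment and using~\eqref{eq:g},
\[
\|\hat\Delta_t\|^2\le\sum_a\alpha_ag_a^2\,\E\big(\hat O_a^2+\hat P_a^2\big)\le b .
\]

Finally, let $F_t=\E[\sum_{t'\le t}\Delta_{t'}\mid W_t]$. Because $\omega_t$ is independent of the past, $F_t=\E[F_{t-1}+\hat\Delta_t\mid W_t]$, and the two summands are orthogonal. Hence $\|F_t\|^2\le\|F_{t-1}\|^2+b$. Summing over $\mathcal T$ and averaging over $\sigma$ proves the lemma.
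\end{proof}

\subsection{A Recursion over Time Scales}\label{sec:scales}

We now bound the retained part of $\tilde G$. Further conditioning can only increase the norm of a conditional mean, so \emph{we fix all marks} in this subsection. The remaining randomness consists of $\sigma$ and the fresh signs, which are all independent and uniform.

Let $I=(t_0,t_1]$ be any interval of length $2^j$. Write $\xi_I^{\le j}$, $\xi_I^{=j}$ and $\xi_I^{>j}$ for the fresh signs displayed in $I$ whose index has level at most, equal to, and greater than $j$. Let
\[
K_I=\{a:j(a)\le j\}\cup\{a:\text{$a$ has an open mark in $I$}\}.
\]
Define
\begin{align*}
\inn(I)&=\MI\big(\sigma_{H_I};W_{t_0}\mid\sigma_{K_I\setminus H_I}\big),\\
\out(I)&=\MI\big(\xi_I^{=j};W_{t_1}\mid W_{t_0},\sigma,\xi_I^{>j}\big).
\end{align*}
The first quantity measures what the memory brings into $I$ about hidden signs of level $j$. The second measures what it carries out of $I$ about fresh signs of level $j$. Neither depends on the shift. The conditioning is chosen so that both add up over levels.

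\begin{lemma}\label{lem:telescope}
For every $t$,
\[
\sum_{j=1}^J\inn\big((t,t+2^j]\big)\le b,\qquad\sum_{j=1}^J\out\big((t-2^j,t]\big)\le b .
\]
\end{lemma}

\begin{proof}
Write $K_j$ and $H_j$ for the sets of the interval $(t,t+2^j]$. An index in $H_j$ has level $j$ and no open mark in that interval. Thus $K_{j-1}\subseteq K_j\setminus H_j$. The $j$th term of the first sum is therefore at most $\En(W_t\mid\sigma_{K_{j-1}})-\En(W_t\mid\sigma_{K_j})$. These differences add up to at most $\En(W_t)\le b$.

For the second sum, let $I_j=(t-2^j,t]$ and
\[
\eta_j=\En\big(W_t\mid W_{t-2^j},\sigma,\xi_{I_j}^{>j}\big).
\]
Then $\out(I_j)=\eta_j-\En(W_t\mid W_{t-2^j},\sigma,\xi^{>j-1}_{I_j})$. Conditioning also on $W_{t-2^{j-1}}$ can only lower the last entropy, and turns it into $\eta_{j-1}$. Indeed, $W_t$ is a function of the conditioning variables of $\eta_{j-1}$ and of $\xi_{I_{j-1}}^{\le j-1}$, and the latter is independent of everything conditioned on. So $\out(I_j)\le\eta_j-\eta_{j-1}$, and the sum is at most $\eta_J\le b$.
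\end{proof}

For a block $I=(t_0,t_1]$ of level $j$, let $\tilde G_I$ be the part of $\tilde G$ contributed by the blocks contained in $I$, including $I$ itself. Put
\[
\cU_I=\big(W_{t_0},\sigma_{K_I},\xi_I^{>j}\big),\qquad\Psi_I=\big\|\E[\tilde G_I\mid\cU_I,W_{t_1}]\big\|^2 .
\]
The pair $(\tilde G_I,W_{t_1})$ is a function of $\cU_I$ and $\xi_I^{\le j}$, which are independent. Moreover, $\tilde G_I$ is linear in $\xi_I^{\le j}$. At level $0$ we have $\Psi_I=0$.

\begin{lemma}\label{lem:concat}
Let $I_1,\dots,I_r$ be consecutive blocks of level $j$ with union $(t_0,t_1]$. Let $\cU$ be independent of $(\xi^{\le j}_{I_1},\dots,\xi^{\le j}_{I_r})$, and let it determine $W_{t_0}$ and all $\sigma_{K_{I_l}}$ and $\xi^{>j}_{I_l}$. Then
\[
\Big\|\E\Big[\sum_l\tilde G_{I_l}\Bigm|\cU,W_{t_1}\Big]\Big\|^2\le\sum_l\Psi_{I_l}.
\]
\end{lemma}

\begin{proof}
Condition also on the states at the ends of all $r$ blocks. Given $\cU$, prescribing these states restricts $(\xi^{\le j}_{I_1},\dots,\xi^{\le j}_{I_r})$ to a product set. So the conditional mean of $\tilde G_{I_l}$ is its average over those $\xi^{\le j}_{I_l}$ that lead from $\cU_{I_l}$ to the prescribed state at the end of $I_l$. This is the variable whose squared norm is $\Psi_{I_l}$. It has mean zero given $\cU$ and the earlier end states. The $r$ conditional means are therefore orthogonal.
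\end{proof}

The next lemma is the key step. A triangle inequality between level $j$ and the lower levels would accumulate a factor depending on $J$. We avoid it by showing that a correlation between the two parts reduces what is retained from the lower levels.

\begin{lemma}\label{lem:step}
Let $I$ be a block of level $j\ge1$ with halves $I_1$ and $I_2$. Then
\[
\Psi_I\le\Psi_{I_1}+\Psi_{I_2}+2^j\big(6\,\inn(I)+4\,\out(I)\big).
\]
\end{lemma}

\begin{proof}
Write $I=(t_0,t_1]$ and $\tilde G_I=Q+X'Y$, where
\[
Q=\tilde G_{I_1}+\tilde G_{I_2},\quad X=(g_a\sigma_a)_{a\in H_I},\quad Y=(Y_{I,a})_{a\in H_I}.
\]
We use a smaller and a larger conditioning than $\cU_I$:
\[
\cU^-=\big(W_{t_0},\sigma_{K_I\setminus H_I},\xi_I^{>j}\big),\qquad\cU^+=\big(\cU_I,\xi_I^{=j}\big).
\]
No index of $H_I$ has an open mark in $I$, and $Q$ involves only indices of level below $j$. Hence $(Q,Y,W_{t_1})$ is a function of $\cU^-$ and $\xi_I^{\le j}$. In particular, it is independent of $\sigma_{H_I}$ given $\cU^-$. Define
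\begin{align*}
F&=\E[Q\mid\cU^-,W_{t_1}],&\hat Y&=\E[Y\mid\cU^-,W_{t_1}],\\
\bar X&=\E[X\mid\cU^-],&\Gamma&=\E[\hat Y\hat Y'\mid\cU^-],
\end{align*}
and $\varrho=\E[F\hat Y\mid\cU^-]=\E[FY\mid\cU^-]$. By the conditional independence, $\E[\tilde G_I\mid\cU_I,W_{t_1}]=F+X'\hat Y$ and
\begin{equation}\label{eq:expand}
\Psi_I=\|F\|^2+2\,\E\bar X'\varrho+\E X'\Gamma X .
\end{equation}

Let $\Phi=\E[Q\mid\cU^+,W_{t_1}]$. Lemma~\ref{lem:concat}, at level $j-1$, gives $\|\Phi\|^2\le\Psi_{I_1}+\Psi_{I_2}$. The vector $Y$ is determined by $\cU^+$, and $\E[Q\mid\cU^+]=0$. Thus $\E[\Phi Y\mid\cU^-]=0$, and so
\[
\E[(F-\Phi)Y\mid\cU^-]=\varrho .
\]
The entries of $Y$ are orthonormal given $\cU^-$, so Bessel's inequality yields $\|F-\Phi\|^2\ge\E|\varrho|_2^2$. Since $F$ is a conditional mean of $\Phi$,
\[
\|F\|^2=\|\Phi\|^2-\|F-\Phi\|^2\le\Psi_{I_1}+\Psi_{I_2}-\E|\varrho|_2^2 .
\]
Insert this in~\eqref{eq:expand} and use $2\bar X'\varrho-|\varrho|_2^2\le|\bar X|_2^2$ to get
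\begin{equation}\label{eq:cancel}
\Psi_I\le\Psi_{I_1}+\Psi_{I_2}+\E|\bar X|_2^2+\E X'\Gamma X .
\end{equation}

It remains to bound the last two terms. The signs $\xi^{>j}_I$ are independent of $(\sigma,W_{t_0})$, so $\MI(\sigma_{H_I};\cU^-)=\inn(I)$. By~\eqref{eq:g} and Lemma~\ref{lem:info}(a),
\[
\E|\bar X|_2^2\le2^j\cdot2\,\inn(I).
\]
The law of $(\xi_I^{\le j},W_{t_1})$ given $(W_{t_0},\sigma,\xi_I^{>j})$ depends only on $\cU^-$. Therefore $\MI(Y;\cU^-,W_{t_1})\le\out(I)$, and Lemma~\ref{lem:info}(a) gives $\E\tr\Gamma=\E|\hat Y|_2^2\le2\,\out(I)$. Jensen's inequality gives $\Gamma\preceq\mathrm{Id}$.

By~\eqref{eq:g}, the matrix with entries $2^{-j}g_a\Gamma_{aa'}g_{a'}$ also lies between $0$ and $\mathrm{Id}$, and its trace is at most $\tr\Gamma$. Lemma~\ref{lem:info}(b), applied to $\sigma_{H_I}$ and $\cU^-$, gives
\[
\E X'\Gamma X\le2^j\big(4\,\inn(I)+4\,\out(I)\big).
\]
Together with~\eqref{eq:cancel}, these bounds prove the lemma.
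\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
With the marks fixed, apply Lemma~\ref{lem:concat} to the blocks of level $J$ with $\cU=\sigma$. Then iterate Lemma~\ref{lem:step} to obtain
\[
\|\E[\tilde G\mid W_k,\sigma]\|^2\le\sum_{I}|I|\big(6\,\inn(I)+4\,\out(I)\big),
\]
where $I$ ranges over the blocks of levels $1,\dots,J$ and $|I|$ is the length.

Choose the shift uniformly at random. An interval of length $2^j$ is then a block with probability at most $2^{-j}$, which cancels the factor $|I|$. Group the terms $\inn(I)$ by left endpoint and the terms $\out(I)$ by right endpoint. There are at most $3k$ endpoints of each kind. By Lemma~\ref{lem:telescope}, the average over shifts is at most $30bk$.

After averaging over the marks as well, some shift satisfies $\|\E[\tilde G\mid W_k,\sigma]\|^2\le30bk$. Lemma~\ref{lem:isolated} and $(\sqrt3+\sqrt{30})^2<52$ complete the proof.
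\end{proof}

\subsection{From Retained Information to Estimation Error}

For a probability vector $q^i$, write $\Sigma_{aa'}=q_a(\ind\{a=a'\}-q_{a'})$ for the covariance of the indicators of $a,a'\in\cA^i$. We will use
\begin{equation}\label{eq:Sigma}
|\Sigma_{aa'}|\le\Sigma_{a'a'},\qquad\sum_{a'}|\Sigma_{aa'}|=2\Sigma_{aa}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We bound Bayes risks under priors that do not depend on the rule. We may therefore fix the seed and assume that the rule is deterministic.

Let $\epsilon_0=1/(2\sqrt{M\tau})$, and let $\epsilon\mapsto p(\epsilon)\in\cP$ be a smooth path on an interval of length $\epsilon_0$. Draw $\epsilon$ from the squared-sine density on that interval, whose Fisher information is $4\pi^2/\epsilon_0^2\le16\pi^2k$. If $\mathcal I(\epsilon)$ is the Fisher information of $W_k$ along the path, the van Trees inequality~\cite{gil95} gives
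\begin{equation}\label{eq:vt}
\E\big(\hat L-L(p(\epsilon))\big)^2\ge\frac{\big(\E\,\partial_\epsilon L(p(\epsilon))\big)^2}{\E\,\mathcal I(\epsilon)+16\pi^2k}.
\end{equation}
By Cauchy--Schwarz, \eqref{eq:vt} also holds for a random path, with $\mathcal I$ computed given the path and all expectations averaged over it.

\emph{Step 1: the term $V$.} Suppose $V>0$. For $a\in\cA^i$, let $\dot p_a=(z_a-R^iq_a)/\sqrt V$. Take $p=q+\epsilon\dot p$ with $\epsilon\in[-\epsilon_0,0]$. The number $z_a-R^iq_a$ is the covariance under $q^i$ of the indicator of $a$ and the function $z/q$. Hence $|\dot p_a|\le\sqrt{\nu_a}$, and the path lies in $\cP$.

The function $mL$ is concave along the path and has derivative $\sqrt V$ at $0$, so its derivative is at least $\sqrt V$ throughout. Also $\mathcal I\le k\sum_a\dot p_a^2/p_a\le2k$. Thus~\eqref{eq:vt} gives the bound $cV/(m^2k)$.

\emph{Step 2: a family with hidden signs.} Fix $x\in[0,1]^{\cA}$, and let $v_a=x_a/\sqrt{\nu_a}$ and $\epsilon\in[0,\epsilon_0]$. By~\eqref{eq:basic}, $\epsilon v_a\le1/2$. For $a\in\cA^i$, let $\bar u_a=u_a/\sum_{a'\in\cA^i}u_{a'}$, which is at most $1/2$ by Assumption~\ref{as:box}. Given uniform signs $\sigma$, generate each signal of agent $i$ by choosing one $a\in\cA^i$ and one of three branches.
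\begin{enumerate}
\item[(i)] With probability $u_a/2$, emit $a$ if $\sigma_a=1$, and otherwise emit a draw from $\bar u$ on $\cA^i$.
\item[(ii)] With probability $\nu_a/2$, draw a sign of mean $\epsilon v_a\sigma_a$. Emit $a$ if it is $+1$, and otherwise emit a draw from $q^i$ conditioned to differ from $a$.
\item[(iii)] With probability $q_a-u_a/2-\nu_a/2$, emit $a$.
\end{enumerate}
Adding the branches shows that the signal has law
\begin{gather*}
p_a=q_a+\sum_{a'\in\cA^i}(\Pi_{aa'}+\epsilon\,\Xi_{aa'})\sigma_{a'},\\
\Pi_{aa'}=\tfrac14u_{a'}\big(\ind\{a=a'\}-\bar u_a\big),\qquad\Xi_{aa'}=\tfrac14\Sigma_{aa'}v_{a'}.
\end{gather*}
We have $\sum_{a'}|\Pi_{aa'}|\le u_a/2$. By Cauchy--Schwarz and~\eqref{eq:Sigma},
\[
\epsilon\sum_{a'}|\Xi_{aa'}|\le\tfrac14\epsilon_0\sqrt{2\nu_aM}\le u_a/2 .
\]
So $p\in\cP$ for every $\sigma$ and $\epsilon$.

\emph{Step 3: the mean derivative.} We have $m\,\partial_\epsilon L=\sum_{a,a'}z_a\Xi_{aa'}\sigma_{a'}/p_a$, where $a$ and $a'$ belong to the same agent. Let $p_a^\pm$ be the value of $p_a$ with $\sigma_{a'}$ set to $\pm1$. Then
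\[
\E_\sigma\frac{\sigma_{a'}}{p_a}=-(\Pi_{aa'}+\epsilon\,\Xi_{aa'})\,\E_\sigma\frac1{p_a^+p_a^-}.
\]
Since $\Pi_{aa'}\Xi_{aa'}\ge0$, every term of the mean derivative is nonpositive. Keep the terms with $a=a'$, and use $\Pi_{aa}\ge u_a/8$, $\Xi_{aa}=x_a\sqrt{\nu_a}/4$ and $p_a^\pm\le3q_a/2$. This gives
\begin{equation}\label{eq:deriv}
-m\,\E_\sigma\partial_\epsilon L\ge w'x/72 .
\end{equation}

\emph{Step 4: the Fisher information.} Fix $\epsilon$. Realize the sign in branch (ii) as $\sigma_a$ with probability $\epsilon v_a$, and as a fresh uniform sign otherwise. Call the second case a masked mark with index $a$. Call the first case, and all of branch (i), an open mark with index $a$. Branch (iii) is a blank mark. Then $\alpha_a=(u_a+\nu_a)/2\le\nu_a$. The signals at time $t$ are functions of $\omega_t$ and of auxiliary independent randomness.

Let $h_a=v_a/(1-\epsilon v_a)$, so that $h_a^2\le4/\nu_a$. Giving the masked signs of index $a$ the mean $\epsilon'h_a\sigma_a$ produces exactly the signal law with parameter $\epsilon+\epsilon'$. The score of this perturbation at $\epsilon'=0$ is $G=\sum_{t\le k}\sum_ah_a\sigma_a\zeta_{t,a}$. The score of $W_k$ is its conditional mean, so
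\[
\E_\sigma\mathcal I(\epsilon)=\|\E[G\mid W_k,\sigma]\|^2 .
\]
Condition on the auxiliary randomness and apply Proposition~\ref{prop:main} to $h/8$, which is allowed by~\eqref{eq:basic}. This bounds the right side by $Cbk$. It is also at most $\|G\|^2\le k|x|_2^2$.

By \eqref{eq:vt} and \eqref{eq:deriv}, the worst-case error is at least
\[
\frac{c\,(w'x)^2}{m^2k\,\big(1+\min\{b,|x|_2^2\}\big)}.
\]
The choices $x=w/|w|_2$ and $x=\mathbf 1$ give the second and third terms of~\eqref{eq:rate}. The largest of the three terms is at least a third of their sum.
\end{proof}

\section{Convergence of Social Learning with Bounded Memory}\label{sec:upper}

In this section we prove Theorem~\ref{thm:upper}. We take $C_1$ large enough that $k\ge49$, $\beta\ge1$ and $n\ge2\tau N^2D^2$. The definition of $f_a$ and the inequality $|w|_1^2\le N|w|_2^2$ give
\begin{gather}
f_a\ge\beta/N,\qquad\sum_af_a\le2\beta,\label{eq:f1}\\
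\sum_a\frac{w_a^2}{f_a}\le|w|_2^2+\frac{|w|_1^2}\beta\le Cm^2k\,\mathcal R(k,b).\label{eq:f2}
\end{gather}
We need a known mixing bound and two lemmas about the local computation.

\begin{lemma}[Corollary 2 in~\cite{ned15}]\label{lem:mix}
Under Assumption~\ref{as:graph}, there are stochastic vectors $\phi_t$ and constants $C_0>0$, $\lambda\in(0,1)$ and $\delta\ge m^{-mB}$ such that, for all $i,j$ and $t\ge t'\ge0$,
\[
\big|[A_t\cdots A_{t'}]_{ij}-\phi_t^i\big|\le C_0\lambda^{t-t'},\qquad[A_t\cdots A_0\mathbf 1]_i\ge\delta .
\]
\end{lemma}

\begin{lemma}\label{lem:schedule}
The start times can be chosen so that the counts and digits of agent $i$ never occupy more than $6\sum_{a\in\cA^i}f_a+D\log(2k)$ bits.
\end{lemma}

\begin{proof}
Pair $a$ occupies at most $D$ bits at any time. Summed over time, its use is at most
\[
Dn_{a,0}+\sum_{j=1}^Dn_{a,j}\le2f_an+2D\le3f_an .
\]
Choose the $s_a$ independently and uniformly. At a fixed time, the load $\Theta$ of agent $i$ is then a sum of independent variables in $[0,D]$ with means at most $3f_a$. Using $e^x\le1+2x$ on $[0,1]$, we get $\E e^{\Theta/D}\le\exp(6\sum_{a\in\cA^i}f_a/D)$.

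By Markov's inequality, the claimed bound fails at a given time with probability at most $1/(2k)$. A union bound over $k$ times shows that a good schedule exists for each agent. The schedule does not depend on the signals, so no labels need to be stored.
\end{proof}

\begin{lemma}\label{lem:local}
Let $\bar L=\frac1m\sum_{t}\sum_i\mathcal L^i_t$. For every $p\in\cP$, we have $\|\bar L-L(p)\|^2\le C\,\mathcal R(k,b)$.
\end{lemma}

\begin{proof}
Let $\hat p_a$ be the frequency of $a$ in $[1,n]$, and let $\hat p_{a,j}$ be its frequency in $(t_a,t_a+n_{a,j}]$. Summing~\eqref{eq:surrogate} gives $m(\bar L-L(p))=E_0+\sum_{j=1}^DE_j+E_*$, where
\begin{align*}
E_0&=\sum_a\frac{z_a}{q_a}(\hat p_a-p_a),\\
E_j&=2^{-j}\sum_a\frac{2z_au_a}{q_a^2}\,e_{a,j}(\hat p_{a,j}-p_a),\\
E_*&=\sum_az_a\Big(\log\frac{\tilde p_a}{p_a}+\gamma_a(p_a-\tilde p_a)\Big).
\end{align*}
Since $p_a\le3q_a/2$, we have $\|E_0\|^2\le3V/(2n)$.

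Each digit is determined before its window starts. So $E_j$ is a sum of martingale differences $\sum_a\kappa_{t,a}(\ind\{a\text{ is observed at }t\}-p_a)$ with predictable coefficients $\kappa_{t,a}$. Apply~\eqref{eq:Sigma} to the covariance matrices of the $p^i$, and note that $p_a(1-p_a)\le\nu_a+u_a\le2\nu_a$. The conditional variance at time $t$ is then at most $4\sum_a\nu_a\kappa_{t,a}^2$. Hence
\[
\|E_j\|^2\le16\cdot4^{-j}\sum_a\frac{w_a^2}{n_{a,j}}\le\frac{16\cdot2^{-j}}n\sum_a\frac{w_a^2}{f_a}.
\]
These norms decrease geometrically. By~\eqref{eq:f2}, $\|\sum_{j\ge1}E_j\|^2\le Cm^2\mathcal R(k,b)$.

For $E_*$, Taylor's theorem and the choice of $\gamma_a$ give
\[
|E_*|\le\sum_a\frac{2z_a}{q_a^2}\Big((p_a-\tilde p_a)^2+\frac{u_a}{k}|p_a-\tilde p_a|\Big).
\]
Clipping does not increase $|p_a-\tilde p_a|$, and $n_{a,0}\nu_a\ge1$ by~\eqref{eq:basic} and~\eqref{eq:f1}. The fourth central moment of the binomial law then gives $\|(p_a-\tilde p_a)^2\|\le C\nu_a/n_{a,0}$. Also $z_a\nu_a/q_a^2\le w_a\sqrt\tau$ and $n_{a,0}\ge\beta n/(ND)$. Therefore
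\[
\|E_*\|\le C|w|_1\Big(\frac{\sqrt\tau ND}{\beta n}+\frac1k\Big)\le\frac{C|w|_1}{\sqrt{\beta k}},
\]
where we used $n\ge\tau N^2D^2$ and $1\le\beta\le k$. The lemma now follows from~\eqref{eq:f2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first bound the inputs of~\eqref{eq:push}. They vanish after time $3n$. Since $M\le k$ and $1/q_a\le k$, formula~\eqref{eq:Li} gives $|L^i(q)|\le2R^i\log k$. The other terms of~\eqref{eq:surrogate} that involve $a$ have total absolute value at most $5z_a/q_a$. Also $z_a\le\tau^{3/2}w_a$ by~\eqref{eq:basic}. Thus
\[
\sum_t|\mathcal L_t|_1\le7k\sum_az_a\le k^3|w|_1=:\Omega .
\]

In exact arithmetic, $\varphi_k=\sum_{t\le3n}A_{k-1}\cdots A_t\mathcal L_t$, and $k-1-3n\ge k/2$. Lemma~\ref{lem:mix} and~\eqref{eq:burn} give
\begin{align*}
|\varphi^i_k-m\phi^i_{k-1}\bar L|&\le\delta k^{-5}\Omega,\\
|y^i_k-m\phi^i_{k-1}|&\le m\delta k^{-5}.
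\end{align*}
As $m|\bar L|\le\Omega$, it follows that $|\varphi^i_k-\bar Ly^i_k|\le2\delta k^{-5}\Omega$.

After each round, round $y^i_t$ toward zero to a multiple of $\delta k^{-7}$, and round $\varphi^i_t$ toward zero to a multiple of $\delta k^{-7}\Omega$. Column-stochastic matrices do not increase $|\cdot|_1$. So $|y_t|_1\le m$ and $|\varphi_t|_1\le\Omega$, and each register needs at most $C\log(k/\delta)$ bits.

For the same reason, and because $m\le k$, the accumulated rounding errors in $y_k$ and $\varphi_k$ are at most $\delta k^{-5}$ and $\delta k^{-5}\Omega$. The rounded values satisfy $y^i_k\ge\delta/2$ and $|\varphi^i_k-\bar Ly^i_k|\le4\delta k^{-5}\Omega$. Hence
\[
|\log\mu^i_k-\bar L|\le\frac{8|w|_1}{k^2}\le\frac{8|w|_2}{m\sqrt k}\le8\sqrt{\mathcal R(k,b)} .
\]
Lemma~\ref{lem:local} now gives the error bound.

By Lemma~\ref{lem:schedule} and~\eqref{eq:f1}, the total memory is at most $12\beta+Cm(\log^2k+\log(1/\delta))$. The first term is at most $b/2$. By~\eqref{eq:floor}, so is the second when $C_1$ is large enough.
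\end{proof}

\section{Analysis of Two Examples}\label{sec:examples}

We evaluate the rate for two natural choices of intervals. The first is supplied by the uncertain model itself. The posterior $\text{Dirichlet}(z^i+\mathbf 1)$ used in~\cite{uri19} has means $q_a=(z_a+1)/(R^i+M)$ and variances $\nu_a/(R^i+M+1)$. Let $u_a$ be half the posterior standard deviation, so that every $p\in\cP$ agrees well with the evidence.

\begin{corollary}\label{cor:posterior}
Suppose that $R^i=R$ for all $i$ and $z_a\ge1$ for all $a$. The posterior intervals satisfy Assumption~\ref{as:box} with $\tau=4(R+M+1)$, and
\[
\mathcal R(k,b)\asymp\frac{MR}{mk}\Big(1+\frac{mM}{b}\Big).
\]
\end{corollary}

\begin{proof}
We have $u_a\le q_a/2$ because $q_a\ge1/(R+M)$. The second condition of Assumption~\ref{as:box} is the triangle inequality for standard deviations, since the coordinates sum to one.

As $R\ge M$ and $z_a\ge1$, we have $w_a\asymp\sqrt R\,(1-q_a)$. Hence $|w|_1\asymp mM\sqrt R$ and $|w|_2^2\asymp mMR$. Finally, $z_a/q_a=R+M-1/q_a$, so $V\le\sum_a1/q_a\le mMR$.
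\end{proof}

One might expect abundant evidence to remove the need for memory, since exactly known likelihoods need no histogram. Corollary~\ref{cor:posterior} shows that it does not. For every finite $R$, the threshold $b^*$ remains of order one bit per agent and symbol, however uneven the positive counts are.

In the second example the intervals are wide. Let all agents have the same positive counts, let $q_a=z_a/R\le9/10$, and let $u_a=\nu_a/2$. Assumption~\ref{as:box} follows from~\eqref{eq:Sigma}. Now $V=0$ and $w_a\asymp R\sqrt{q_a}$, so
\[
\frac{b^*}{m}\asymp\Big(\sum_{a\in\cA^1}\sqrt{q_a}\Big)^2 .
\]
The threshold per agent is thus the exponential of the R\'enyi entropy of order $1/2$ of the evidence. Table~\ref{tab} evaluates it for power laws. With few rare symbols it is far below the alphabet size.

\begin{table}[h]
\centering
\caption{Order of $b^*/m$ for wide intervals and counts of order $l^{-s}$ (normalized), with $s\ge0$ fixed and $M\to\infty$}
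\label{tab}
\begin{tabular}{c|c|c|c}
$s<1$&$s=1$&$1<s<2$&$s=2$\\\hline
$M$&$M/\log M$&$M^{2-s}$&$\log^2M$
\end{tabular}
\end{table}

\section{Conclusions}

We determined, up to universal constants, how accurately a network with $b$ writable bits can compute the limiting log-belief of social learning with uncertain models. The result holds for independent signals with probabilities in known intervals, under the conditions \eqref{eq:burn} and \eqref{eq:floor}. In this range, the histograms can be replaced by about $b^*$ bits plus the stated overhead. Every further reduction costs a proportional increase in mean squared error, even for a centralized rule.

Some questions remain open. The lower bound holds from time $M\tau$, whereas the algorithm needs time of order $\tau m^2M^2\log^2k$ and time to mix. We do not know the exact rate in between, or below the overhead~\eqref{eq:floor}. Our rule also uses the intervals, the horizon and the scalar $|w|_1$ to divide the memory. It would be useful to have a rule that finds this division online.

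\end{document}
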